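# Exact Sums-of-Squares Cuts for One Quadratic Constraint over a Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract**

Separating hyperplanes for polynomial optimization problems can be computed with the moment-/sums-of-squares hierarchy, often from one nonlinear constraint at a time. We determine which hyperplanes are found exactly when this constraint is a quadratic inequality and the other constraints describe a polytope. A valid linear inequality that does not follow from the linear constraints has a certificate if and only if two conditions hold. A second-order multiplier condition must hold at every contact point, and every segment of contact points must be parallel to the kernel of the Hessian. No constraint qualification is needed, and the contact set may be infinite. This yields a necessary and sufficient condition for finite convergence of the hierarchy for quadratic programs over polytopes. If the active gradients are linearly independent at every feasible point, we also characterize the constraints for which one relaxation order certifies all valid inequalities. Both results extend to binary variables.

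**Keywords.** Polyhedral outer approximation, polynomial optimization, finite convergence, quadratic constraints

## 1 Introduction

An outer approximation algorithm needs a routine that cuts off a given infeasible point. Eggen, Kronqvist, Lundell and Volkwein [EKLV26] build such a routine from the moment-/sums-of-squares (SOS) hierarchy of Lasserre [Las01]. It returns the deepest cut that has a certificate of a prescribed order. Their convergence analysis assumes that one order makes the routine exact at all points [EKLV26, Assumption 5.2], and they establish exactness for SOS-convex problems. To keep the semidefinite programs small, they apply the routine to a single constraint with its variable bounds, or to a small group of constraints.

This suggests a question. Which cuts can the routine obtain from one quadratic constraint and linear constraints, and when does one order obtain all of them? The convex hull of such a set is always second-order cone representable [SD20], so any failure is due to the form of the certificates.

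The known general criteria are sufficient conditions. For a fixed objective, finite convergence follows from the standard optimality conditions at all minimizers [Mar06; Nie14], which force these to be finite in number. Certain infinite zero sets are treated in [BSS12]. Orders that work for all linear objectives are obtained for convex sets in [HN10; KS18]. The result for nonconvex sets in [KS19] requires strict curvature along the boundary of the convex hull, which linear constraints do not have.

On the negative side, $x_1x_2$ has no certificate on the unit square [dKL10], and obstructions along lines appear in [GN11]. Closest to our first result is the work of Vargas [Var24], who builds on [LV22] and characterizes finite convergence for Motzkin–Straus programs and variants of them. Exact relaxations for sparse box-constrained programs that also use products of bounds are given in [Kha26].

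We answer the first question for every polytope and every quadratic inequality (Theorem 3.5). We answer the second when the active gradients are linearly independent at all feasible points (Theorem 4.4). The results show, for example, that the routine can miss McCormick inequalities and tangent planes of second-order cones at every order. We give no bound on the order. Even for one quadratic constraint on an interval it can be arbitrarily large [HLM24].

Section 2 fixes the notation and proves a gluing lemma. Section 3 treats a single cut, and Section 4 treats all cuts at once. Section 5 evaluates the criteria for common classes of constraints, and Section 6 adds binary variables.

## 2 Preliminaries

### 2.1 Definitions and Notation

Let $a_1,\dots,a_k\in\mathbb R[x]$ be nonconstant affine polynomials such that
$$P=\{x\in\mathbb R^n\mid a_1(x)\ge0,\dots,a_k(x)\ge0\}$$
is compact with nonempty interior. Let $g\neq0$ have degree at most two and Hessian $H$, and put $S=\{x\in P\mid g(x)\ge0\}$. With
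$$q(d)=\tfrac12d^\top Hd,\qquad \tau_\xi(x)=\nabla g(\xi)^\top(x-\xi),$$
we have $g(x)=g(\xi)+\tau_\xi(x)+q(x-\xi)$. For $J\subseteq\{1,\dots,k\}$ we write
$$T(\xi,J)=\{d\in\mathbb R^n\mid \nabla g(\xi)^\top d=0,\ \nabla a_i^\top d=0\text{ for }i\in J\}.$$

A *certificate* of a polynomial $f$ is an identity
$$f=\sigma_0+\sigma g+\sum_{i=1}^k\sigma_ia_i\tag{1}$$
with SOS polynomials $\sigma_0,\sigma,\sigma_1,\dots,\sigma_k$. The quadratic module $Q$ consists of all $f$ with a certificate. Its subset $Q_r$ is obtained by bounding the degree of each summand by $2r$.

**Definition 2.1.** An affine polynomial $\ell$ is *valid* if $\ell\ge0$ on $S$, and *trivial* if $\ell\ge0$ on $P$. The zeros of a valid $\ell$ in $S$ are its *contact points*. A *contact segment* is a segment of positive length consisting of contact points. The hierarchy is *exact* if, for some $r$, every valid $\ell$ lies in $Q_r$.

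**Remark 2.2.** 1) By Farkas' lemma, a trivial $\ell$ is a nonnegative combination of $1,a_1,\dots,a_k$. Hence it lies in $Q_1$.

2) In [EKLV26], bounds $l\le x_j\le u$ are encoded by $\varphi=(x_j-l)(u-x_j)$. The identities
$$(u-l)(x_j-l)=(x_j-l)^2+\varphi,\qquad (u-l)\varphi=(x_j-l)^2(u-x_j)+(u-x_j)^2(x_j-l)$$
show that this changes orders by at most one. Together with 1), they also show that $Q$ is Archimedean.

3) A nonempty polytope without interior is treated within its affine hull. This is possible because an affine $e$ vanishing on $P$ satisfies $\pm e\in Q_1$, and $4fe=(f+1)^2e-(f-1)^2e$ for every polynomial $f$.

### 2.2 The Separation Problem

For a point $\bar x$, the routine of [EKLV26] solves
$$\rho_r(\bar x)=\sup\{h(\bar x)\mid h\text{ affine},\ -h\in Q_r,\ \|\nabla h\|_\infty\le1\}.\tag{2}$$
If the hierarchy is exact, then for large $r$ this problem finds a deepest valid cut at every $\bar x$. The second part of the next lemma is a converse.

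**Lemma 2.3.** *Let $S$ have nonempty interior.*

1. *If $f_\nu\in Q_r$ and $f_\nu\to f$, then any order-$r$ certificates of the $f_\nu$ have a subsequence converging to a certificate of $f$.*
2. *If a valid $\ell$ is not in $Q_r$, then there is $\bar x\in P$ with $\ell(\bar x)<0$ and $\rho_r(\bar x)=0$.*

*Proof.* The set $S$ contains a closed ball on which $g$ and all $a_i$ are positive. There each SOS polynomial in (1) is bounded by a constant multiple of $f_\nu$. So the coefficients are bounded, and 1) follows because SOS cones of bounded degree are closed.

By 1), the affine elements of $Q_r$ form a closed convex cone. Choose a linear functional $L$ that is nonnegative on this cone and has $L(\ell)<0$. The cone contains $C\pm x_j$ for large $C$, so $L(1)>0$. After scaling, $L$ is evaluation at a point $\bar x$, which has the stated properties. □

### 2.3 From Local to Global Certificates

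We use *Finsler's lemma*: if $B\succeq0$ and $A$ is positive definite on $\ker B$, then $A+\Lambda B\succ0$ for large $\Lambda$. We also need the matrix version of Putinar's Positivstellensatz.

**Theorem 2.4** ([SH06, Corollary 1])**.** *Let $Q$ be Archimedean and let $A$ be a symmetric polynomial matrix with $A\succ0$ on $S$. Then $A=\Sigma_0+g\Sigma+\sum_ia_i\Sigma_i$, where each of $\Sigma_0,\Sigma,\Sigma_i$ has the form $B^\top B$ for a polynomial matrix $B$.*

Let $\mathcal R$ be the ring of convergent real sequences. An element $f\in\mathcal R[x]$ is a sequence of polynomials $f_\nu$ of bounded degree with a limit $f_\infty$.

The next lemma follows the local-global method of Scheiderer [Sch03]. Using Theorem 2.4 for uniform degrees goes back to [HN10], and $\mathcal R$ replaces the infinitesimals of [KS19].

**Lemma 2.5.** *Let $f\in\mathcal R[x]$. Let $v_1,\dots,v_s$ be vectors over $\mathcal R[x]$ whose entries generate pairwise comaximal ideals $I_1,\dots,I_s$. Put $Z_c=\{x\in S\mid v_{c,\infty}(x)=0\}$ and $Z=\bigcup_cZ_c$. Assume that $f_\infty>0$ on $S\setminus Z$ and that, for each $c$,*
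$$f=m_c+v_c^\top A_cv_c.$$
*Here all terms $m_{c,\nu}$ lie in one $Q_{r_0}$, and $A_c$ is a symmetric matrix over $\mathcal R[x]$ with $A_{c,\infty}\succ0$ on $Z_c$. Then there is $r$ with $f_\nu\in Q_r$ for all large $\nu$.*

*Proof.* Let $v$ be a vector of generators of $I=I_1\cdots I_s$, with $v=(1)$ if $s=0$. The zero set of $v_\infty$ in $S$ is $Z$. By the Chinese remainder theorem, choose $\theta_c\equiv1$ modulo $I_c^3$ with $\theta_c\equiv0$ modulo $I_{c'}^3$ for $c'\ne c$. Put $m=\sum_c\theta_c^2m_c$. Then $f-m\equiv v_c^\top A_cv_c$ modulo $I_c^3$.

Every element of $I_c^3$ has the form $v_c^\top Bv_c$ with $B$ symmetric and $B_\infty=0$ on $Z_c$. Therefore $f_\infty-m_\infty>0$ on $U\setminus Z$ for some open neighborhood $U$ of $Z$ in $S$.

Let $\chi=1-\delta\|v\|^4$, with $\delta>0$ so small that $0\le\chi_\infty\le1$ on $S$, and put $R=f-\chi^{2N}m$. Since $m_\infty\ge0$ on $S$, we have $R_\infty>0$ on $U\setminus Z$. On the compact set $S\setminus U$ we have $f_\infty>0$ and $\chi_\infty<1$. So we can fix $N$ with $R_\infty>0$ on $S\setminus Z$.

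As $\chi\equiv1$ modulo $I_c^3$, we can write $R=v_c^\top A'_cv_c$ with $A'_{c,\infty}\succ0$ on $Z_c$. In particular $R\in\bigcap_cI_c^2=I^2$, so $R=v^\top A_0v$ with $A_0$ symmetric.

We claim that for each $\xi\in S$ there is a symmetric $A$ with $R=v^\top Av$ and $A_\infty(\xi)\succ0$. If $\xi\notin Z$, Finsler's lemma allows us to take
$$A=A_0+\Lambda(\|v\|^2\mathrm{Id}-vv^\top).$$
If $\xi\in Z_c$, choose matrices $B,C$ with $\theta_cv_c=Bv$ and $v=Cv_c$, and take
$$A=(1-\theta_c^2)A_0+\varepsilon\theta_c^2\,\mathrm{Id}+B^\top(A'_c-\varepsilon C^\top C)B.$$
Then $v^\top Av=R$. Since $\theta_{c,\infty}(\xi)=1$, we get $A_\infty(\xi)\succ0$ for small $\varepsilon>0$.

By compactness, finitely many such matrices can be combined by a continuous partition of unity so that the limit is positive definite on $S$. Approximating the weights by polynomials that still sum to $1$, we obtain $R=v^\top Av$ with $A_\infty\succ0$ on all of $S$.

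Consider the finite-dimensional space of symmetric polynomial matrices of degree at most $\deg A$. There $A_\infty$ is interior to a simplex whose vertices are positive definite on $S$. Apply Theorem 2.4 to the vertices. Convex combinations then give certificates of bounded order for $R_\nu$ when $\nu$ is large, and hence for $f_\nu=R_\nu+\chi_\nu^{2N}m_\nu$. □

## 3 Certificates for a Single Cut

**Definition 3.1.** A *multiplier* of an affine $\ell$ at $\xi\in S$ is a pair $(\lambda,\mu)\in\mathbb R_{\ge0}\times\mathbb R^k_{\ge0}$ with
$$\nabla\ell=\lambda\nabla g(\xi)+\sum_i\mu_i\nabla a_i,\qquad \lambda g(\xi)=0,\qquad \mu_ia_i(\xi)=0\text{ for all }i.$$

At a contact point this gives
$$\ell=\lambda\tau_\xi+\sum_i\mu_ia_i.\tag{3}$$
So if $\ell$ is nontrivial, then $\lambda>0$ and $g(\xi)=0$. We consider two conditions on a valid $\ell$.

- **(C1)** At every contact point $\xi$ there is a multiplier $(\lambda,\mu)$ such that $q\le0$ on $T(\xi,\operatorname{supp}\mu)$.
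- **(C2)** The direction $d$ of every contact segment satisfies $Hd=0$.

Condition (C1) is stronger than the usual second-order necessary condition, because it ignores active constraints with zero multiplier. Its necessity follows from the familiar device of differentiating a certificate (cf. [Nie14]).

**Lemma 3.2.** *Let $\ell$ have a certificate (1), and let $\xi$ be a contact point. Then $\lambda=\sigma(\xi)$ and $\mu_i=\sigma_i(\xi)$ form a multiplier. If $\lambda>0$, then $q\le0$ on $T(\xi,\operatorname{supp}\mu)$.*

*Proof.* All summands of (1) vanish at $\xi$, and an SOS polynomial has zero gradient at its real zeros. Differentiating (1) gives the first claim.

Let $\lambda>0$ and $d\in T(\xi,\operatorname{supp}\mu)$, and restrict (1) to the line $\xi+td$. There $\ell=0$ by (3), and $\sigma g=\lambda q(d)t^2+O(t^3)$. The terms with $\mu_i>0$ vanish. The terms with $\mu_i=a_i(\xi)=0$ are $O(t^3)$. All other terms are nonnegative for small $|t|$. Hence $q(d)\le0$. □

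The necessity of (C2) comes from the behavior of a certificate far outside of $P$.

**Lemma 3.3.** *If a nontrivial valid $\ell$ has a certificate, then (C2) holds.*

*Proof.* Let $\xi$ be a relative interior point of a contact segment with direction $d$, and put $x_t=\xi+td$. Let $K$ be the set of indices $i$ for which $a_i$ vanishes on this line. By Lemma 3.2, for small $|t|$ we have $\sigma(x_t)>0$ and
$$\nabla\ell=\sigma(x_t)\big(\nabla g(\xi)+tHd\big)+\sum_{i\in K}\sigma_i(x_t)\nabla a_i .$$
Both sides are polynomial in $t$, so the identity holds for all $t\in\mathbb R$.

Suppose $Hd\ne0$. Choose an interior point $\xi+e$ of $P$ with $e^\top Hd\ne0$. Then $\nabla a_i^\top e>0$ for $i\in K$, and so
$$\nabla\ell^\top e\ \ge\ \sigma(x_t)\big(\nabla g(\xi)^\top e+t\,e^\top Hd\big)\quad\text{for all }t\in\mathbb R.$$
The nonzero nonnegative polynomial $\sigma(x_t)$ has even degree. Thus the right-hand side has odd degree and is unbounded above, a contradiction. □

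For the converse we construct local certificates. We use the following fact. If a quadratic form is nonnegative on the common kernel of linear forms $e_i$, then it equals $\|b\|^2+\sum_i\alpha_ie_i$ for a vector $b$ of linear forms and linear forms $\alpha_i$. To see this, compose the form with a projection onto that kernel and subtract.

**Lemma 3.4.** *Let $\ell$ be valid and nontrivial and satisfy (C1) and (C2). Then its contact set $Z$ is the union of finitely many classes*
$$Z_\xi=\{\xi'\in Z\mid H\xi'=H\xi\},\qquad \xi\in Z.$$
*For each class there is an identity $\ell=m+v^\top Av$ with $m\in Q$ and $A\succ0$ on $Z_\xi$. The entries of $v$ generate the square of the ideal of the affine hull of $Z_\xi$, and $Z_\xi$ is the zero set of $v$ in $S$.*

*Proof.* Fix $\xi\in Z$ and a multiplier as in (C1). Put $J=\operatorname{supp}\mu$ and
$$W=\{d\in T(\xi,J)\mid q(d)=0\}.$$
By (C1), this is a subspace. We first show that
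$$Z_\xi=P\cap(\xi+W).$$
Both $g$ and $\ell$ vanish on $\xi+W$. So the polytope on the right lies in $Z$, and by (C2) it lies in $Z_\xi$. Conversely, let $\xi'\in Z_\xi$. Then $g(\xi')=0$ and $q(\xi'-\xi)=0$, so $\tau_\xi(\xi')=0$. Now (3) gives $a_i(\xi')=0$ for $i\in J$, and hence $\xi'-\xi\in W$.

Let $\xi+D$ be the affine hull of $Z_\xi$, so that $D\subseteq W\cap\ker H$. Let $J'\supseteq J$ consist of all $i$ with $a_i=0$ on $Z_\xi$. Let $E$ be the space of affine functions vanishing on $\xi+W$. The affine functions vanishing on $\xi+D$ are spanned by $E$ and the $a_i$ with $i\in J'$. Choose a basis $y_1,\dots,y_p$ of this span in which each $y_j$ lies in $E$ or is one of these $a_i$.

The functions $\ell$, $\tau_\xi$ and $a_i$ for $i\in J'$ are linear forms in $y$. Since $D\subseteq\ker H$, the function $q(x-\xi)$ is a quadratic form in $y$. By (C1) and (3), we can therefore write
$$-\lambda q(x-\xi)=\|b\|^2+\alpha\ell+\sum_{i\in J}\alpha_ia_i$$
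with linear forms in $y$. Here $E$ is spanned by $\ell$, the entries of $b$ and the $a_i$ with $i\in J$. Combining this with (3) yields
$$(1-\alpha)\,\ell=\lambda g+\|b\|^2+\sum_{i\in J}(\mu_i+\alpha_i)\,a_i.\tag{4}$$

We now work in $\mathbb R[y]/(y)^5$. In this ring every element with positive constant term is the square of a unit. Write $f\preceq f'$ if $f'-f$ lies in the quadratic module generated by $g$ and the $a_i$ with $i\in J'$. Dividing (4) by $1-\alpha$ shows that
$$\delta\Big(\|b\|^2+\sum_{i\in J}a_i\Big)\preceq\ell\quad\text{for small }\delta>0.$$
A linear form $e\succeq0$ satisfies $e^2\preceq e$, because $1-e$ is a square. Also $(e+e')^2\preceq2e^2+2e'^2$. It follows that every $e\in E$ satisfies $e^4\preceq e^2\preceq C\ell$ for some $C>0$.

Next let $i\in J'$. Apply Farkas' lemma to $-a_i$ on $P\cap(\xi+W)$, and evaluate the resulting identity at a relative interior point of this polytope. We find $e\in E$ such that $e-a_i$ is a nonnegative combination of the $a_j$ with $j\in J'$. Hence
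$$a_i^4\preceq a_i^3\preceq a_i^2e\preceq\tfrac12(a_i^4+e^2),$$
which gives $a_i^4\preceq e^2$.

Thus every $y_j^4$ is bounded by a multiple of $\ell$. Since $\|y\|^4\preceq p\sum_jy_j^4$, we obtain $\delta\|y\|^4\preceq\ell$ for some $\delta>0$. This means that $\ell-\delta\|y\|^4-m\in(y)^5$ for some $m\in Q$. With $v=(y_iy_j)_{i,j}$, we get $\ell=m+v^\top Av$, where $A=\delta\,\mathrm{Id}$ on $\xi+D$.

This identity shows that $\ell>0$ at all points of $S\setminus Z_\xi$ near $Z_\xi$. So each class is open in the compact set $Z$, and there are finitely many classes. □

We can now prove our first main result.

**Theorem 3.5.** *A nontrivial valid $\ell$ has a certificate if and only if it satisfies (C1) and (C2).*

*Proof.* Necessity follows from Lemmas 3.2 and 3.3. For sufficiency, note that $x\mapsto Hx$ is constant on the affine hull of each class, with different values for different classes. Hence the ideals from Lemma 3.4 are pairwise comaximal. Apply Lemma 2.5 to constant sequences. □

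**Example 3.6.** The following valid inequalities have no certificate of any order.

1) Let $g=w-x_1^2-3x_1x_2-x_2^2$ on $[0,1]^2\times[-1,6]$, and let $\ell=w$. The only contact point is the origin, and its only multiplier is $(1,0)$. Since $q(1,-1,0)=1$, condition (C1) fails.

2) Let $g=w-x_1x_2$ on $[0,1]^3$. The McCormick inequality $w-x_1-x_2+1\ge0$ has the contact segment $(t,1,t)$, $0\le t\le1$, which violates (C2).

3) Let $g=x_2x_3-x_1^2$ on $[0,3]\times[1,2]^2$, and let $\ell=x_2+x_3-2x_1$. The set $S$ is convex and (C1) holds. The contact segment $(t,t,t)$, $1\le t\le2$, violates (C2). Here it would not help to allow products of constraints. The polynomial multiplying $g$ would still have to equal $1/t$ along the segment.

Theorem 3.5 also decides finite convergence for quadratic programs. By Lemma 2.3 (with $g=1$), finite convergence is equivalent to the first statement below.

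**Corollary 3.7.** *Let $f$ be a quadratic polynomial with Hessian $G$ and minimum $f_{\min}$ on $P$. Then $f-f_{\min}$ lies in the quadratic module generated by $a_1,\dots,a_k$ if and only if both of the following hold.*

1. *Every minimizer has a KKT multiplier $\mu$ such that $G$ is positive semidefinite on $\{d\mid\nabla a_i^\top d=0\text{ whenever }\mu_i>0\}$.*
2. *Every segment of minimizers is parallel to $\ker G$.*

*Proof.* Choose $w^l<f<w^u$ on $P$. Consider $g=w-f$ on $P\times[w^l,w^u]$ and the nontrivial valid function $\ell=w-f_{\min}$. For $\ell$, conditions (C1) and (C2) are 1) and 2).

A certificate of $f-f_{\min}$ gives one of $\ell$ by adding $g$. Conversely, substitute $w=f$ in a certificate of $\ell$. The resulting generators $f-w^l$ and $w^u-f$ lie in the module of the $a_i$ by Theorem 2.4. □

## 4 One Order for All Cuts

**Definition 4.1.** The constraints are *regular* if, at every point of $S$, the gradients of the active constraints among $g,a_1,\dots,a_k$ are linearly independent. Put
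$$S_J=\{x\in S\mid a_i(x)=0\text{ for }i\in J\}.$$
A pair $(\xi,J)$ is *supporting* if $\xi\in S_J$, $g(\xi)=0$ and $\tau_\xi\ge0$ on $S_J$.

For regular constraints, every local minimizer of an affine function on $S$ has exactly one multiplier. If the affine functions and their local minimizers converge, then so do the multipliers, by linear independence at the limit point.

**Lemma 4.2.** *Let the constraints be regular and let $(\xi,J)$ be supporting. For large $\Lambda$, the function $\ell=\tau_\xi+\Lambda\sum_{i\in J}a_i$ is valid and nontrivial. Its multiplier at $\xi$ has $\lambda=1$ and $\operatorname{supp}\mu=J$.*

*Proof.* Near a point of $S_J$, the active constraints are part of a coordinate system. Setting the coordinates $a_i$, $i\in J$, to zero shows that $\operatorname{dist}(x,S_J)\le C\sum_{i\in J}a_i(x)$ for nearby $x\in S$. By compactness, such a bound holds on all of $S$. So $\ell$ is valid for large $\Lambda$.

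The stated multiplier is the only one at $\xi$. A trivial function vanishing at $\xi$ would have a multiplier with $\lambda=0$. □

**Lemma 4.3.** *Let the constraints be regular, and let every valid $\ell$ have a certificate. If $(\xi,J)$ is supporting, then $q(d)<0$ for all $d\in T(\xi,J)$ with $Hd\ne0$.*

*Proof.* Lemma 4.2 and (C1) give $q\le0$ on $T(\xi,J)$. Write $\tau=\tau_\xi$, and work in the affine space $\{a_i=0,\ i\in J\}$. There $\tau$ is nonconstant, and
$$g=u\tau-\|b\|^2,\qquad u=1+\alpha,$$
where $\alpha$ and $b$ are affine and vanish at $\xi$. Let $\alpha_0$ be the linear part of $\alpha$.

We claim that $u\ge0$ on $S_J$. If $x\in S_J$ and $u(x)<0$, then $\tau(x)=0$ and $b(x)=0$. So $[\xi,x]$ is a contact segment of the function from Lemma 4.2. For directions $e$ in our affine space,
$$(x-\xi)^\top He=\alpha(x)\,\nabla\tau^\top e.$$
This is nonzero for some $e$, which contradicts (C2).

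Now suppose that $d\in T(\xi,J)$ has $q(d)=0$ and $Hd\neq0$. By regularity, there are points $\xi'\in S_J$ arbitrarily close to $\xi$ with $g(\xi')=0$ and $a_i(\xi')>0$ for all $i\notin J$. Let $u',\tau',b'$ be the values of $u,\tau,b$ at $\xi'$. Then $u'>0$, $\tau'\ge0$ and $u'\tau'=\|b'\|^2$. On $S_J$ we have
$$\tau_{\xi'}=u'\tau+\tau'u-2b'^\top b\ \ge\ 2\sqrt{u'\tau'u\tau}-2\|b'\|\,\|b\|\ \ge\ 0.$$
So $(\xi',J)$ is supporting.

Put $d'=d+\alpha_0(d)(\xi'-\xi)$. The linear parts of $\tau$ and $b$ vanish at $d$. Therefore, along the line $\xi'+td'$,
$$(u,\tau,b)=\big(1+t\alpha_0(d)\big)\,(u',\tau',b').$$
Thus $g$ and $\tau_{\xi'}$ vanish on this line. A short piece of it is a contact segment of the function that Lemma 4.2 assigns to $(\xi',J)$. Since $Hd'\ne0$ for $\xi'$ close to $\xi$, this contradicts (C2). □

Our second main result shows that this necessary condition already gives a common order.

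**Theorem 4.4.** *For regular constraints, the following are equivalent.*

- *(a) The hierarchy is exact.*
- *(b) Every valid $\ell$ has a certificate of some order.*
- *(c) For every supporting pair $(\xi,J)$, we have $q(d)<0$ for all $d\in T(\xi,J)$ with $Hd\ne0$.*

*Proof.* Clearly (a) implies (b), and (b) implies (c) by Lemma 4.3. Assume (c). If $S$ is empty, then $-1\in Q$ by Theorem 2.4, and (a) follows. Otherwise $S$ has nonempty interior by regularity. The valid functions then form a closed pointed cone, which is generated by its extreme rays.

Suppose that (a) fails. Then for each $\nu$ there is an extreme valid $\ell_\nu\notin Q_\nu$ with coefficient norm one. Each $\ell_\nu$ is nontrivial. It has a contact point, since otherwise it would be interior to the cone. Passing to a subsequence, we have $\ell_\nu\to\ell$, where $\ell\neq0$ is valid and has a contact point.

*The limit is nontrivial.* Otherwise $\ell=\sum_i\mu_ia_i$ with $\mu\ge0$ and, say, $\mu_1>0$. Let $x_\nu$ minimize $\ell_\nu-\frac{\mu_1}2a_1$ on $S$. A subsequence of $x_\nu$ converges to a contact point of $\ell-\frac{\mu_1}{2}a_1$, where the multiplier of $a_1$ is $\mu_1/2>0$. Since the multipliers converge, $a_1(x_\nu)=0$ for large $\nu$ in this subsequence.

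The minimum value is therefore $\ell_\nu(x_\nu)\ge0$, so $\ell_\nu-\frac{\mu_1}2a_1$ is valid. By extremality, $\ell_\nu$ is a multiple of $a_1$. This contradicts its nontriviality.

*The limit satisfies (C1) and (C2).* Let $\xi$ be a contact point of $\ell$ with multiplier $(\lambda,\mu)$, and let $J=\operatorname{supp}\mu$. By (3), the pair $(\xi,J)$ is supporting, so (c) gives (C1). If $\xi$ is a relative interior point of a contact segment with direction $d$, then $g$ and the $a_i$ with $i\in J$ vanish on the segment. Hence $d\in T(\xi,J)$ and $q(d)=0$, and (c) gives $Hd=0$. By Lemma 3.4, the contact set of $\ell$ consists of finitely many classes $Z_c$.

*Local certificates.* Fix $c$. Let $\xi_\nu$ minimize $\ell_\nu$ on a compact neighborhood of $Z_c$ in $S$ that meets no other class. After passing to a subsequence, $\xi_\nu\to\xi\in Z_c$, and each $\xi_\nu$ is a local minimizer on $S$. Its multiplier $(\lambda_\nu,\mu_\nu)$ converges to the multiplier $(\lambda,\mu)$ of $\ell$ at $\xi$, where $\lambda>0$.

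Let $J=\operatorname{supp}\mu$. After dropping finitely many terms, $g$ and the $a_i$ with $i\in J$ vanish at $\xi_\nu$. With $\tau_\nu=\tau_{\xi_\nu}$ and $\kappa_\nu=\ell_\nu(\xi_\nu)\ge0$, we have
$$\ell_\nu=\kappa_\nu+\lambda_\nu\tau_\nu+\sum_i\mu_{\nu,i}a_i .$$

Let $D=T(\xi,J)\cap\ker H$. Choose a matrix $Y$ of full row rank with kernel $D$, and put $y_\nu=Y(x-\xi_\nu)$. As in the proof of Lemma 3.4, the zero set of $y_\infty$ in $S$ is $Z_c$. The functions $\tau_\nu$ and $a_i$ for $i\in J$ are linear forms in $y_\nu$ with convergent coefficients. Moreover, $q(x-\xi_\nu)$ is a fixed quadratic form in $y_\nu$. Define
$$m_\nu=\kappa_\nu+\lambda_\nu g\,(1-\Lambda\tau_\nu)^2+\sum_{i\in J}\mu_{\nu,i}a_i(1-\Lambda a_i)^2+\sum_{i\notin J}\mu_{\nu,i}a_i\ \in Q_2 .$$
Since $g=\tau_\nu+q(x-\xi_\nu)$, the difference $\ell_\nu-m_\nu$ is a polynomial in $y_\nu$ without constant or linear terms. Its quadratic part is
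$$-\lambda_\nu q(x-\xi_\nu)+2\Lambda\Big(\lambda_\nu\tau_\nu^2+\sum_{i\in J}\mu_{\nu,i}a_i^2\Big).$$
By (c), the form $-q$ is positive definite on $T(\xi,J)/D$. By Finsler's lemma, we can fix $\Lambda$ so that the limit of this quadratic part is positive definite in $y$. Thus $\ell_\nu=m_\nu+y_\nu^\top A_\nu y_\nu$ is an identity over $\mathcal R[x]$ with $A_\infty\succ0$ on $Z_c$.

*Gluing.* The ideal generated by $y$ contains the entries of $H(x-\xi_\nu)$. For two different classes with points $\xi_\nu$ and $\xi'_\nu$, the vector $H(\xi_\nu-\xi'_\nu)$ has a nonzero limit. After dropping finitely many terms, one of its entries is a unit of $\mathcal R$. So the ideals are pairwise comaximal. Lemma 2.5 now puts all late $\ell_\nu$ into one $Q_r$, a contradiction. □

Without regularity, (b) does not imply (a).

**Example 4.5.** Let $f=x_1^2+3x_1x_2+x_2^2$ and $g=w-f$, with
$$P=\{x_1,x_2\ge0,\ x_1+x_2\le1,\ 0\le w\le2\}.$$
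The facet $w=2$ lies in $S$. So, up to scaling, a nontrivial valid function has the form $\ell=w-e(x)$ with $f\ge e$ on the triangle.

The function $f$ is strictly concave in the direction $(1,-1)$ and strictly convex along the axes. Hence there are finitely many contact points, all above the two legs of the triangle. The origin is not among them, since otherwise $\ell$ would be trivial. At a contact point $(t,0,t^2)$, strict concavity along $(-1,1)$ forces a positive multiplier for $x_2\ge0$, and (C1) follows. The other leg is symmetric. By Theorem 3.5, (b) holds.

For $0<\varepsilon<1$, consider the valid functions
$$\ell_\varepsilon=w-2\varepsilon(x_1+x_2)+\varepsilon^2=g+(x_1+x_2-\varepsilon)^2+x_1x_2.$$
By Lemma 3.2, every certificate of $\ell_\varepsilon$ has $\sigma(\varepsilon,0,\varepsilon^2)=1$. If all $\ell_\varepsilon$ were in one $Q_r$, Lemma 2.3 would give a certificate of $w$ with $\sigma(0)=1$. Its multiplier at the origin would be $(1,0)$. As $q(1,-1,0)=1$, this contradicts Lemma 3.2.

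## 5 Classes of Constraints

Concave $g$ are covered by [EKLV26, Theorem 4.5]. Our first application includes the opposite case, which contains the nonoverlap constraints of circle packing.

**Corollary 5.1.** *Let the constraints be regular. The hierarchy is exact if $g$ is convex, or if $n=2$ and $g$ has no linear factor.*

*Proof.* Let $(\xi,J)$ be supporting and put $T=T(\xi,J)$. Consider the directions $d\in T$ with $\nabla a_i^\top d>0$ for all active $i\notin J$. By regularity, they form a nonempty open subset of $T$.

Each of them satisfies $q(d)\le0$. Otherwise, for small $t>0$, we would have $g>0=\tau_\xi$ at $\xi+td$, with only the constraints in $J$ active. Then $\tau_\xi$ would be negative at a nearby point of $S_J$.

If $g$ is convex, it follows that $q=0$ on $T$, and so $T\subseteq\ker H$. If $n=2$, then $\dim T\le1$ and $q\le0$ on $T$. A nonzero $d\in T$ with $q(d)=0$ would put a line into the zero set of $g$, so $g$ would have a linear factor. In both cases (c) holds. □

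For epigraph constraints over a box, exactness can be read off the Hessian.

**Corollary 5.2.** *Let $f$ be quadratic with Hessian $G$, and let $w^l<f<w^u$ on a box $B$. Put $N=\{i\mid G_{ii}<0\}$. The hierarchy for $g=w-f$ on $B\times[w^l,w^u]$ is exact if and only if $f+t\sum_{i\in N}x_i^2$ is convex for some $t$.*

*Proof.* The constraints are regular. Condition (c) reads as follows. Let $F$ be a face of $B$ with set of free coordinates $K$, and let $\xi\in F$. If
$$(x-\xi)^\top G(x-\xi)\ge0\quad\text{for all }x\in F,\tag{5}$$
then $d^\top Gd>0$ for all $d$ supported on $K$ with $Gd\ne0$.

Let $M$ be the complement of $N$, and call this conclusion for $K=M$ condition $(*)$. It says that $G_{MM}\succeq0$ and $\ker G_{MM}\subseteq\ker G_{NM}$. By the Schur complement criterion, this is the convexity condition in the statement.

Since (5) forces $K\subseteq M$, condition $(*)$ implies (c). If $G_{MM}\succeq0$, then (5) holds for $K=M$, so (c) implies $(*)$.

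It remains to show that (c) fails if $G_{MM}\not\succeq0$. Choose a minimal $K\subseteq M$ with $G_{KK}\not\succeq0$. Then $|K|\ge2$, and the form is nonnegative on each coordinate hyperplane of $\mathbb R^K$. So it has exactly one negative eigenvalue. The set where it is negative has two opposite components, each inside one open orthant. At a vertex $\xi$ of $F$ that belongs to a third orthant, (5) holds while the conclusion fails. □

For bilinear constraints, (C2) is a severe restriction. The next two results do not assume regularity.

**Proposition 5.3.** *Let $P$ be a box, and let $F$ be a face on which $g$ is affine and takes both signs. Suppose that $g|_F$ is constant in a direction $d$ parallel to $F$ with $Hd\ne0$. Then some valid inequality has no certificate.*

*Proof.* Let $\pi$ be the coordinate projection onto $F$, and let $J$ index the bounds that define $F$. For large $\Lambda$, the affine function $\ell=g\circ\pi+\Lambda\sum_{i\in J}a_i$ satisfies $\ell\ge g$ on $P$. So it is valid, and it is nontrivial because it equals $g$ on $F$. Its zero set meets the relative interior of $F$, and therefore contains a contact segment with direction $d$. Thus (C2) fails. □

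**Corollary 5.4.** *Let $g(y,z)=y^\top Cz+(\text{affine terms})$ with $C\ne0$. Suppose that $g$ takes both signs on a box and vanishes at none of its vertices. If $\operatorname{rank}C\ge2$, or if some variable occurs in $g$ only linearly, then some valid inequality has no certificate.*

*Proof.* The function $g$ is affine in each variable, so it changes sign along an edge of the box. By symmetry, let this edge have the direction of a $y$-variable. Count all purely linear variables as $y$-variables.

Let $F$ be the face through this edge on which exactly the $y$-variables are free. There $g$ is affine with a gradient $c\ne0$. If all valid inequalities have certificates, Proposition 5.3 gives $c^\perp\subseteq\ker C^\top$. So the columns of $C$ are multiples of $c$, and $C$ has rank one. A zero row $j$ of $C$ then forces $c_j=0$, which means that $y_j$ does not occur in $g$. □

**Example 5.5.** Consider the three nonlinear constraints in [EKLV26, Example 6.1], each on the box of its own variables. Proposition 5.3 applies to them on the faces $x_1=100$, $x_2=1000$ and $x_3=1000$, respectively. Suitable directions are
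$$(d_4,d_6)=(100,\,833.33252),\qquad (d_4,d_5,d_7)=(0,4,5),\qquad (d_5,d_8)=(2,-3).$$
Hence no order describes the convex hull of any of these constraints.

## 6 Binary Variables

Let $g$ and the $a_i$ also depend on variables $z\in\{0,1\}^s$. As proposed in [EKLV26], add $\pm(z_j^2-z_j)$ to the generators of the quadratic module. Fixing $z=\zeta$ gives a *fiber*, which is either a problem of the type above or has an empty polytope. In the latter case $-1\in Q_1$ on the fiber.

**Proposition 6.1.** *A valid $\ell(x,z)$ has a certificate if and only if $\ell(\cdot,\zeta)$ has one on every fiber. The hierarchy is exact if and only if it is exact on every fiber.*

*Proof.* Substituting $z=\zeta$ turns a certificate into one on the fiber. Conversely, let $\delta_\zeta$ be the multilinear indicator polynomial of $\zeta$. Modulo the ideal generated by the $z_j^2-z_j$, every polynomial $f$ satisfies
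$$f\equiv\sum_\zeta\delta_\zeta^2f(\cdot,\zeta),\qquad \delta_\zeta^2f(\cdot,\zeta)\equiv\delta_\zeta^2f.$$
This ideal lies in the module. So certificates on the fibers combine to a certificate of $\ell$, with a bounded increase of the order.

Finally, every function that is valid on one fiber extends to a valid affine function. It suffices to add a large multiple of the Hamming distance to $\zeta$, which is affine in $z$. □

**Example 6.2.** Let $g=yz-x^2$ with $x\in[0,1]$, $y\in[0,2]$ and $z\in\{0,1\}$. For $0<t\le1$, consider the perspective cut [FG06]
$$\ell=y-2tx+t^2z\ge0.$$
On the fiber $z=1$ we have $\ell=g+(x-t)^2$. On the fiber $z=0$, the contact point $(0,0)$ has no multiplier. So the constraint $g$ and the bounds alone never produce this cut.

If the linear constraint $x\le z$ is added, then $\ell$ is trivial on the fiber $z=0$, and a certificate exists. If $z$ is then relaxed to $[0,1]$, the certificate is lost again, because the contact segment in the direction $(t,t^2,1)$ violates (C2).

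## 7 Conclusion and Outlook

For one quadratic inequality over a polytope, a nontrivial valid cut lacks an SOS certificate for only two reasons. Either some contact point has no multiplier with the required second-order property, or the gradient of the constraint varies along a contact segment. For regular constraints, certificates for all cuts can be chosen of one order as soon as each cut has one, and this is decided by a curvature condition on the faces of the polytope. These criteria identify bilinear and conic constraints whose known cuts should be added directly to an outer approximation, since no relaxation order produces them exactly.

We have not characterized exactness at a common order for nonregular constraints, where Example 4.5 shows that a further condition is needed. Quadratic equations and groups of several quadratic inequalities also remain to be treated.
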